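\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}

\newcommand{\inc}{\Delta_{inc}}
\newcommand{\dec}{\Delta_{dec}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}
\title{Near-Optimal Recovery over Arbitrary Precedence Graphs with a Faster Repair Entity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem, introduced by Gehlot, Sundaram and Ukkusuri, of repairing components that deteriorate while unattended and whose precedence constraints form a directed acyclic graph (DAG). Earlier guarantees require homogeneous rates or special graphs. We compute in polynomial time a feedback policy for every DAG and for heterogeneous rates, at the price of a faster repair entity. Suppose that each deterioration rate is at most $K$ times the corresponding repair rate, for an integer $K\ge1$. If all the components can be recovered at unit speed, then the policy recovers all of them at speed $8(K+1)$. At any larger integer speed $\sigma$, it loses at most $1+\frac{6K+8}{\sigma-8K-8}$ times as many components as an optimal unit-speed policy. The same bound holds with weights, time constraints and arbitrary nondecreasing costs of the repair times. We also prove that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm can certify a factor below $1+1/\sigma$. A recent hardness theorem for Vertex Cover gives the further lower bound $1+\frac{K}{K+2\sigma}$, so the best certifiable factor is $1+\Theta(K/\sigma)$ for $\sigma\ge32K$. Finally, certifying any finite factor at unit speed is NP-hard, and at every fixed speed it is NP-hard to approximate the number of \emph{repaired} components within $N^{1-\epsilon}$, where $N$ is the number of components.
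\end{abstract}

\section{Introduction}
After a disaster or an attack, the damaged components of a system keep losing health until a repair entity attends to them. A component whose health reaches zero is lost, and one whose health reaches its maximum is permanently repaired. Some components cannot be attended to until others have been permanently repaired, as when a pumping station needs a substation. The entity must decide which components to give up, which to keep alive with partial repairs, and in what order to finish them. Gehlot, Sundaram and Ukkusuri \cite{GSU} formulated this as an optimal control problem for a switched system, with precedence constraints given by a directed acyclic graph (DAG).

The paper \cite{GSU} proves that maximizing the number of repaired components is NP-hard, and analyzes two feedback rules. Targeting the healthiest component is $1/2$-optimal on any DAG when the rates are homogeneous, deterioration is at least as fast as repair, and a divisibility condition holds. Targeting the component with the least modified health (health minus deterioration rate) is $1/k$-optimal on disjoint trees with at most $k$ nodes each, when there is no time constraint and repair is roughly $N$ times faster than deterioration. Here $N$ is the number of components. The papers \cite{GSU2,GSU3} treat independent components, with one entity and with several. To our knowledge, no guarantee is known for a general DAG with heterogeneous rates. The questions left open in \cite{GSU} include the intermediate range of rates, time constraints under fast repair, and rates that vary over time.

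Our methods come from machine scheduling. Comparing an algorithm with a slower optimum is the resource augmentation approach of \cite{KP,PSTW}. Linear programs indexed by geometric time intervals, and their rounding at quantiles, appear in \cite{HSSW}. The paper \cite{CIS} combines these two ideas for convex costs under arbitrary precedence constraints. Without augmentation, \cite{EHK} gives a logarithmic approximation for the weight of late jobs under chain constraints. In all of these studies the work required by a job is fixed. In the recovery problem the work grows while a component waits, so delays compound, and a component may need repeated attention long before it is finished. Deteriorating jobs with series-parallel constraints are studied in \cite{GPSW}, but those jobs never fail.

\subsection*{Our contributions}
First, we give a polynomial-time computable feedback policy for an arbitrary DAG, when each deterioration rate is at most $K$ times the corresponding repair rate and the entity has speed $\sigma\ge8(K+1)$ (Theorem~\ref{thm:main}). The case $K=1$ contains both the fast-repair range and the open intermediate range of \cite{GSU}. In that case, speed $16$ recovers every system that can be recovered at unit speed, and speed $\sigma>16$ loses at most $1+14/(\sigma-16)$ times as many components as the unit-speed optimum. These constants depend neither on $N$, nor on the graph, nor on the time constraint. The main step is a rounding that uses three disjoint ranges of quantiles. They pay for the initial damage, for the deterioration of finished components, and for the survival of unfinished ones.

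Second, we extend the guarantee to rates that vary unpredictably within bounded factors. We also remove the dependence on $K$ in a variant where deterioration continues during repair (Corollaries~\ref{cor:gross} and~\ref{cor:robust}).

Third, we prove that the trade-off between speed and loss has the best possible order (Theorem~\ref{thm:lower}). Unless $\mathrm{P}=\mathrm{NP}$, the best factor that can be certified in polynomial time lies between $1+K/(3\sigma)$ and $1+28K/\sigma$ whenever $\sigma\ge32K$. The dependence of the lower bound on $K$ uses the recent preprint \cite{OAI}. Its dependence on $\sigma$ does not.

Finally, we show that each qualification of the guarantee is needed unless $\mathrm{P}=\mathrm{NP}$. No finite factor can be certified at unit speed, or at any fixed speed when $K$ is unbounded. If one counts repaired components instead of lost ones, then no fixed speed gives even a factor $N^{1-\epsilon}$ on general DAGs.

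The next section states the problem. We then construct the policy and state the lower bounds, whose proofs are in the appendix.

\section{Problem Statement}
We use the model of \cite{GSU}. An instance $I$ has nodes $\V=\{1,\ldots,N\}$ and a DAG $G=\{\V,\E\}$. We number the nodes so that $i<j$ for every $(i,j)\in\E$. Node $j$ has an initial health $v_0^j$, a repair rate $\inc^j$ and a deterioration rate $\dec^j$. These are rational numbers in $(0,1)$, written in binary. At each time-step $t\in\{0,1,\ldots\}$ the entity takes one \emph{action}, which targets a node $u_t$, and
\begin{equation}\label{eq:dyn}
v_{t+1}^j=\begin{cases}
v_t^j&\text{if }v_t^j\in\{0,1\},\\
\min(1,v_t^j+\inc^j)&\text{if }v_t^j\in(0,1)\text{ and }u_t=j,\\
\max(0,v_t^j-\dec^j)&\text{if }v_t^j\in(0,1)\text{ and }u_t\ne j.
\end{cases}
\end{equation}
A node is \emph{repaired} when its health is $1$ and has \emph{failed} when its health is $0$. Control sequences must respect the precedence constraints, that is, $u_t=j$ requires $v_t^i=1$ for every $(i,j)\in\E$. Let $C_j$ be the first $t$ with $v_t^j=1$, and let $C_j=\infty$ if there is none.

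\begin{definition}\label{def:speed}
For a positive integer $\sigma$, an entity of \emph{speed} $\sigma$ takes $\sigma$ actions per time-step. The health values then follow \eqref{eq:dyn} with $\dec^j/\sigma$ in place of $\dec^j$, where $t$ counts actions. We denote this instance by $I^\sigma$. Node $j$ is repaired at time $C_j/\sigma$.
\end{definition}

Up to the unit of time, a faster entity is therefore the same as slower deterioration.

\begin{definition}
Each node has a nondecreasing function $f_j:[0,\infty]\to[0,\infty)$. The \emph{cost} of a control sequence at speed $\sigma$ is $\sum_jf_j(C_j/\sigma)$. The least cost at speed $1$ is denoted by $F^*$.
\end{definition}

Let $T\in\mathbb{N}\cup\{\infty\}$ be a time constraint. The \emph{counting cost} has $f_j(t)=0$ for finite $t\le T+1$ and $f_j(t)=1$ otherwise. It equals $N$ minus the reward of \cite{GSU}, so the two objectives have the same optimal policies. Other choices of $f_j$ give weights, individual deadlines, or downtime with a penalty for failure. We assume that the values $f_j(2^k)$ and $f_j(\infty)$ are rational and computable in time polynomial in $k$ and the input length.

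\begin{problem}\label{prob}
Given $I$, the functions $\{f_j\}$ and a speed $\sigma$, compute a policy for $I^\sigma$ and an upper bound $\Phi$ on its cost, with $\Phi$ as small as possible. An algorithm \emph{certifies the factor $\rho$} at speed $\sigma$ if it always has $\Phi\le\rho F^*$.
\end{problem}

The bound $\Phi$ is part of the output because a recovery can last exponentially many time-steps, so its cost cannot in general be found by simulation in polynomial time. Our policy computes each action from the current time and state in polynomial time.

\section{Control Policies for $\dec^j\le K\inc^j,\ \forall j\in\{1,\ldots,N\}$}
We first show that a feedback rule can carry out any plan that does not demand too many actions. We then obtain such a plan from a linear program. The bound on the ratio of the rates is first used in Theorem~\ref{thm:main}.

\subsection{A feedback policy for a given plan}
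This subsection applies to \eqref{eq:dyn} with any positive rates. Let
\[
a_j=\inc^j+\dec^j,\qquad p_j=\frac{1-v_0^j}{a_j},\qquad h_j=\frac{\dec^j}{a_j},\qquad \bar h=\max_jh_j<1 .
\]
Let $x_j(t)$ be the number of actions among $u_0,\ldots,u_{t-1}$ that target $j$. If $j$ has neither failed nor been repaired before time $t$, then $v_t^j$ is the number
\begin{equation}\label{eq:lin}
v_0^j-t\dec^j+a_jx_j(t),
\end{equation}
truncated to $[0,1]$. Accordingly, we define the \emph{repair demand} and the \emph{survival demand} of $j$ by
\[
R_j(t)=\lceil p_j+h_jt\rceil,\qquad S_j(t)=\min\{x\in\{0,1,\ldots\}:v_0^j-t\dec^j+a_jx>0\}.
\]
Both are nondecreasing in $t$. By \eqref{eq:lin}, a node with $C_j<\infty$ satisfies
\begin{equation}\label{eq:nec}
x_j(C_j)\ge R_j(C_j),\qquad x_j(t)\ge S_j(t)\quad\text{for all }t\le C_j .
\end{equation}

\begin{definition}
A \emph{plan} consists of a set $\Z\subseteq\V$ and a positive integer $c_j$ for each $j\in\Z$. Let $d_j(t)=S_j(t)$ for $t<c_j$, and $d_j(t)=R_j(c_j)$ for $t\ge c_j$. The plan is \emph{valid} if the following conditions hold.
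\begin{itemize}
\item[(P1)] If $(i,j)\in\E$ and $j\in\Z$, then $i\in\Z$ and $c_i\le\min(c_j,\,v_0^j/\dec^j)$.
\item[(P2)] $\sum_{j\in\Z}d_j(t)\le t$ for every integer $t\ge1$.
\end{itemize}
\end{definition}

\begin{definition}
Given a plan, the \emph{due date} of an unrepaired node $j\in\Z$ at time $t$ is
\[
e_t^j=\min\left(c_j,\ t+\lceil v_t^j/\dec^j\rceil\right).
\]
The \emph{due-date policy} targets the unrepaired node of $\Z$ with the least due date, breaking ties by the smallest index. Once all of $\Z$ is repaired, it targets node $1$.
\end{definition}

The due date is the earlier of the planned repair time and the time at which the node would fail if left alone. The next proof adapts the processor-demand argument for earliest-deadline-first scheduling \cite{BMR}.

\begin{lemma}\label{lem:plan}
For a valid plan, the due-date policy respects the precedence constraints and repairs every $j\in\Z$ by time $c_j$.
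\end{lemma}

\begin{IEEEproof}
Call an unrepaired node $j\in\Z$ \emph{overdue} at time $t$ if $e_t^j\le t$. This means that $j$ has failed or that $t\ge c_j$. Let $t^*\ge1$ be the first time at which some node is overdue, with $t^*=\infty$ if this never happens.

We check the precedence constraints at times $t<t^*$ by induction on $t$. Suppose that $(i,j)\in\E$, $j\in\Z$, and $i$ is unrepaired at time $t$. Then $j$ has not been targeted, so (P1) gives
\[
e_t^j=\min(c_j,\lceil v_0^j/\dec^j\rceil)\ge c_i\ge e_t^i .
\]
Since $i\in\Z$ and $i<j$, the policy does not choose $j$. Node $1$ has no in-neighbors and can always be targeted.

It remains to show that $t^*=\infty$. Suppose that $j$ is overdue at a finite time $t^*$. Up to that time, $e_t^j$ is unchanged by an action on another node and is not decreased by an action on $j$. Hence, at each $t<t^*$, the targeted node $i$ belongs to $\Z$ and has $e_t^i\le e_t^j\le t^*$. We claim that $x_i(t)<d_i(t^*)$.
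\begin{itemize}
\item Suppose $c_i\le t^*$. Node $i$ is unrepaired and not overdue at $t$, so $x_i(t)<R_i(t)\le R_i(c_i)=d_i(t^*)$.
\item Suppose $c_i>t^*$. Then $v_t^i\le(t^*-t)\dec^i$, so $v_0^i-t^*\dec^i+a_ix_i(t)\le0$. Thus $x_i(t)<S_i(t^*)=d_i(t^*)$.
\end{itemize}
It follows that $x_i(t^*)\le d_i(t^*)$ for every $i\in\Z$. The inequality is strict for $j$. Indeed, either $c_j=t^*$ and $j$ is unrepaired, so that $x_j(t^*)<R_j(c_j)$, or $c_j>t^*$ and $j$ has just failed, so that $x_j(t^*)<S_j(t^*)$. Therefore
\[
t^*=\sum_{i\in\Z}x_i(t^*)<\sum_{i\in\Z}d_i(t^*),
\]
which contradicts (P2).
\end{IEEEproof}

\subsection{A linear relaxation}
Let $Q_j$ be a common denominator of $v_0^j$, $\inc^j$ and $\dec^j$, and let $L=\lceil\log_2\prod_j(Q_j+1)\rceil$. Then $L$ is polynomial in the input length. For $k\in\{0,\ldots,L\}$, we call the interval $[2^k,2^{k+1})$ \emph{epoch} $k$. A node that is never repaired belongs to epoch $\infty$, and we write $2^\infty=\infty$. For $l\in\{0,\ldots,L\}$, let
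\[
D_j^l(k)=\begin{cases}
R_j(2^k)&\text{if }k\le l,\\
S_j(2^{l+1})&\text{if }l<k\le L,\\
0&\text{if }k=\infty.
\end{cases}
\]
The relaxation has variables $y_{jk}\ge0$ for $j\in\V$ and $k\in\{0,\ldots,L,\infty\}$, with $\sum_ky_{jk}=1$ for each $j$. Write $Y_{jk}=\sum_{k'\le k}y_{jk'}$. For a node $j_0$, the program $\mathrm{LP}(j_0)$ minimizes $\sum_{j,k}f_j(2^k)y_{jk}$ subject to
\begin{align}
Y_{jk}&\le Y_{ik}&&\forall(i,j)\in\E,\ k\le L,\label{eq:lp1}\\
Y_{jL}&\le\sum_{k\le L:\ 2^k\le v_0^j/\dec^j}y_{ik}&&\forall(i,j)\in\E,\label{eq:lp2}\\
\sum_{j,k}D_j^l(k)\,y_{jk}&\le2^{l+1}&&\forall l\le L,\label{eq:lp3}\\
Y_{jL}&=0&&\forall j\ne j_0\text{ with }v_0^j\le\dec^j.\label{eq:lp4}
\end{align}
It is always feasible, since we may take $y_{j\infty}=1$ for all $j$.

\begin{lemma}\label{lem:lp}
For some $j_0\in\V$, the optimal value of $\mathrm{LP}(j_0)$ is at most $F^*$.
\end{lemma}

\begin{IEEEproof}
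The state of the system takes at most $2^L$ values. If a state occurs twice up to the time of the last repair, then deleting the actions between the two occurrences preserves the precedence constraints and delays no repair. Hence there is an optimal unit-speed sequence in which every finite $C_j$ is less than $2^L$. For this sequence, let $j_0=u_0$, and set $y_{jk}=1$ when $C_j$ belongs to epoch $k$. Since $f_j$ is nondecreasing, the objective is at most $F^*$.

Suppose that $(i,j)\in\E$ and $j$ is repaired. Then $j$ is first targeted at some time $t\ge C_i$ with $v_0^j-t\dec^j>0$. Thus $C_i<C_j$ and $C_i<v_0^j/\dec^j$, which gives \eqref{eq:lp1} and \eqref{eq:lp2}. By \eqref{eq:nec}, a node of epoch $k$ has $x_j(2^{l+1})\ge D_j^l(k)$. Summing over $j$ gives \eqref{eq:lp3}. Finally, a node $j\ne u_0$ with $v_0^j\le\dec^j$ fails at time $1$, which gives \eqref{eq:lp4}.
\end{IEEEproof}

\subsection{Near-optimal policy}
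The usual rounding places each node at a fixed quantile of its distribution $(y_{jk})_k$. That is not enough here. A node placed in epoch $k$ demands at least $h_j2^k$ actions, so an epoch has room only for nodes whose values $h_j$ have a bounded sum. The relaxation can spread nodes with an arbitrarily large sum over many epochs and give them all the same distribution. A fixed quantile would then put all of them in one epoch.

We will instead give each node a window between two quantiles, and use the next lemma to distribute the nodes within their windows. Its error of one node per epoch is as in the rounding of \cite{ST}. The greedy proof below also preserves the precedence order.

\begin{lemma}\label{lem:assign}
Suppose that each $j\in\Z$ has a window $\{r_j,\ldots,s_j\}\subseteq\{0,\ldots,L\}$, with $r_i\le r_j$ and $s_i\le s_j$ for all edges $(i,j)$ within $\Z$. Let $z_{jk}\ge0$ vanish outside the window of $j$ and satisfy $\sum_kz_{jk}=1$. Let $H_k=\sum_{j\in\Z}h_jz_{jk}$. Then one can find in polynomial time an epoch $k_j$ in the window of each $j\in\Z$, such that $k_i\le k_j$ for all edges $(i,j)$ within $\Z$ and
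\begin{equation}\label{eq:load}
\sum_{j:\,k_j=k}h_j\le H_k+\bar h\qquad\forall k\in\{0,\ldots,L\}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
List the nodes by increasing $s_j$, breaking ties by index. The \emph{load} of an epoch is the sum of $h_j$ over the nodes assigned to it. Process $k=0,\ldots,L$ in turn. While the load of $k$ is less than $H_k$ and some unassigned node has $r_j\le k$, assign the first such node in the list to $k$. This gives \eqref{eq:load}. For an edge $(i,j)$, node $i$ becomes eligible no later than $j$ and precedes it in the list, so $i$ is assigned before $j$.

Suppose that some node $j$ is still unassigned after epoch $b=s_j$. Call an epoch $k$ \emph{full} if its load is at least $H_k$ and every node $i$ assigned to it has $s_i\le b$. Epoch $b$ is full, since $j$ was eligible throughout it. Let $a$ be the least index such that epochs $a,\ldots,b$ are all full. If $a>0$, then epoch $a-1$ either ran out of eligible nodes or received a node $i$ with $s_i>b$. In both cases, every node with $r_i<a$ and $s_i\le b$ was assigned before epoch $a$.

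Therefore $j$ and all the nodes assigned to epochs $a,\ldots,b$ have their windows inside $\{a,\ldots,b\}$. By the definition of $H_k$, their values $h_i$ sum to at most $\sum_{k=a}^bH_k$. Since these epochs are full, the same values sum to at least $h_j+\sum_{k=a}^bH_k$. This contradicts $h_j>0$.
\end{IEEEproof}

We state the rounding in a form that covers all of our applications.

\begin{theorem}\label{thm:round}
Let $I$ be any instance. Let $\theta$ and $\sigma$ be positive integers and let $\lambda\in(0,1]$ be rational, with
\begin{equation}\label{eq:speed}
\sigma\ge\frac{6\theta+2}{\lambda}+2\theta\bar h .
\end{equation}
Let $I'$ have the same graph and initial health values as $I$. Suppose that in $I'$ each node $j$ has deterioration rate $\dec^j/\sigma$ and a positive repair rate, and that these two rates sum to at least $a_j/\theta$. Then one can compute in polynomial time a valid plan for $I'$ such that
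\[
\Phi=\sum_{j\in\Z}f_j(c_j/\sigma)+\sum_{j\notin\Z}f_j(\infty)
\]
satisfies $(1-\lambda)\Phi\le F^*$. Moreover, $\Phi=0$ if $F^*=0$.
\end{theorem}

\begin{IEEEproof}
Solve the $N$ programs $\mathrm{LP}(j_0)$, and keep the node $j_0$ and the solution $y$ with the least value. This value is at most $F^*$ by Lemma~\ref{lem:lp}. For $\xi\in(0,1]$, let $q_j(\xi)$ be the least $k\in\{0,\ldots,L,\infty\}$ with $Y_{jk}\ge\xi$. The function $q_j$ is nondecreasing and takes the value $k$ on a set of length $y_{jk}$. By \eqref{eq:lp1}, $q_i(\xi)\le q_j(\xi)$ for every $(i,j)\in\E$. Put
\[
\Gamma=\frac{3\theta+1}{\lambda},\qquad\alpha=\frac{\theta+1}{\Gamma},\qquad\beta=\frac{2\theta+1}{\Gamma},
\]
so that $\beta-\alpha=\lambda-\beta=\theta/\Gamma$.

Let $\Z=\{j:q_j(\lambda)<\infty\}$. For $j\in\Z$, let $r_j=q_j(\alpha)$ and $s_j=q_j(\beta)$, and let $z_{jk}$ be the fraction of the interval $(\alpha,\beta]$ on which $q_j=k$. Lemma~\ref{lem:assign} applies and gives epochs $k_j$. The plan consists of $\Z$ and the dates $c_j=\sigma2^{k_j}$.

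\emph{Cost.} We have $k_j\le q_j(\lambda)$ for $j\in\Z$, and $q_j(\lambda)=\infty$ otherwise. Thus $\Phi\le\sum_jf_j(2^{q_j(\lambda)})$, and
\[
(1-\lambda)\Phi\le\sum_j\int_\lambda^1f_j(2^{q_j(\xi)})\,d\xi\le\sum_{j,k}f_j(2^k)y_{jk}\le F^* .
\]
If $F^*=0$, then $f_j(2^k)=0$ whenever $y_{jk}>0$. This includes $k=q_j(\lambda)$, so $\Phi=0$.

\emph{Condition (P1).} Let $(i,j)\in\E$ and $j\in\Z$. Then $q_i(\lambda)\le q_j(\lambda)<\infty$, so $i\in\Z$, and $c_i\le c_j$ by Lemma~\ref{lem:assign}. Since $Y_{jL}\ge\lambda$, constraint \eqref{eq:lp2} gives $2^{q_i(\lambda)}\le v_0^j/\dec^j$. Hence $c_i\le v_0^j/(\dec^j/\sigma)$, as required in $I'$.

\emph{Condition (P2).} We use primes for the demands in $I'$, and $\tau$ for the number of actions. Since $R_j(1)\ge\max(1,p_j)$, the assumption on the rates of $I'$ gives
\begin{equation}\label{eq:Rp}
R_j'(\sigma t)\le\theta(p_j+h_jt)+1\le(\theta+1)R_j(1)+\theta h_jt .
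\end{equation}
In \eqref{eq:lin}, $\theta$ actions in $I'$ contribute at least as much as one action in $I$. Therefore
\begin{equation}\label{eq:Sp}
S_j'(\tau)\le\theta S_j(t)\qquad\text{whenever }\tau\le\sigma t .
\end{equation}

Suppose first that $\tau<\sigma$. Then $d_j'(\tau)=S_j'(\tau)$ for all $j\in\Z$. By \eqref{eq:lp4}, every $j\in\Z\setminus\{j_0\}$ has $v_0^j>\dec^j$, so $S_j'(\tau)=0$. Also $S_{j_0}'(\tau)\le\tau$, because a node that receives every action survives. So (P2) holds for these $\tau$.

Now let $\tau\ge\sigma$, and let $l$ be the largest index in $\{0,\ldots,L\}$ with $\sigma2^l\le\tau$. A node of $\Z$ has $c_j\le\tau$ exactly when $k_j\le l$. If some node has $k_j>l$, then $l<L$ and $\tau<\sigma2^{l+1}$. Thus \eqref{eq:Rp} and \eqref{eq:Sp} give
\begin{equation}\label{eq:three}
\sum_{j\in\Z}d_j'(\tau)\le(\theta+1)\sum_{j:\,k_j\le l}R_j(1)+\theta\sum_{j:\,k_j\le l}h_j2^{k_j}+\theta\sum_{j:\,k_j>l}S_j(2^{l+1}).
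\end{equation}
We charge the three terms to disjoint ranges of quantiles. Let
\[
M(\xi_1,\xi_2)=\sum_{j\in\Z}\int_{\xi_1}^{\xi_2}D_j^l(q_j(\xi))\,d\xi .
\]
Constraint \eqref{eq:lp3} implies $M(0,\lambda)\le2^{l+1}$.

If $k_j\le l$ and $\xi\le\alpha$, then $q_j(\xi)\le r_j\le l$, so $D_j^l(q_j(\xi))\ge R_j(1)$. Hence the first term of \eqref{eq:three} is at most
\[
\frac{\theta+1}{\alpha}M(0,\alpha)=\Gamma M(0,\alpha).
\]
For $k\le l$ we have $h_j2^k\le D_j^l(k)$. By \eqref{eq:load} and the definition of $z_{jk}$, the second term is at most
\[
\theta\sum_{k\le l}2^k(H_k+\bar h)\le\frac{\theta}{\beta-\alpha}M(\alpha,\beta)+\theta\bar h2^{l+1}=\Gamma M(\alpha,\beta)+\theta\bar h2^{l+1}.
\]
If $k_j>l$ and $\beta<\xi\le\lambda$, then $l<s_j\le q_j(\xi)\le L$, so $D_j^l(q_j(\xi))=S_j(2^{l+1})$. Hence the third term is at most
\[
\frac{\theta}{\lambda-\beta}M(\beta,\lambda)=\Gamma M(\beta,\lambda).
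\]
Adding these bounds and using \eqref{eq:speed}, we obtain
\[
\sum_{j\in\Z}d_j'(\tau)\le(\Gamma+\theta\bar h)2^{l+1}\le\sigma2^l\le\tau .
\]
Thus the plan is valid.
\end{IEEEproof}

Our main result follows.

\begin{theorem}\label{thm:main}
Let the precedence constraints be given by any DAG, and let the functions $f_j$ be nondecreasing. Suppose that $\dec^j\le K\inc^j$ for all $j$, where $K\ge1$ is an integer, and let $\sigma\ge8(K+1)$ be an integer. Then one can compute in polynomial time a due-date policy at speed $\sigma$ and an upper bound $\Phi$ on its cost, with the following properties.
\begin{enumerate}
\item If $F^*=0$, then $\Phi=0$. In particular, if all the nodes can be repaired within a time constraint at unit speed, then the policy for the counting cost repairs all of them within the same time constraint.
\item If $\sigma>8(K+1)$, then
\[
\Phi\le\left(1+\frac{6K+8}{\sigma-8K-8}\right)F^* .
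\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Take $I'=I^\sigma$, $\theta=K+1$ and $\lambda=(6K+8)/(\sigma-2K)\le1$. We have $\inc^j\ge a_j/\theta$ and $\theta\bar h\le K$, so Theorem~\ref{thm:round} applies. By Lemma~\ref{lem:plan}, the due-date policy of the resulting plan has cost at most $\Phi$. The displayed factor equals $1/(1-\lambda)$.
\end{IEEEproof}

Speed alone does not give this guarantee to the feedback rules of \cite{GSU}.

\begin{example}
Fix $\sigma$ and let $\delta=1/(100\sigma)$. Take four nodes and the single edge $(3,4)$. Their triples $(v_0^j,\inc^j,\dec^j)$ are $(0.8,\delta,\delta^2)$, $(0.2,\delta,\delta^2)$, $(0.5,0.5,\delta^2)$ and $(0.5,0.6,0.1)$. At unit speed, repairing the nodes in the order $3,4,1,2$ saves all of them. At speed $\sigma$, the healthiest-first rule spends its first $5\sigma$ actions on node $1$, and the least-modified-health rule spends them on node $2$. Node $4$ fails in both cases.
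\end{example}

\subsection{Other models of the rates}
The quantity $\inc^j$ can also be viewed as a net rate, where an action supplies $a_j$ units of health and deterioration continues during the action. At speed $\sigma$, the targeted node then gains $a_j-\dec^j/\sigma$ per action. This variant agrees with \eqref{eq:dyn} at unit speed, and it needs no assumption on the rates.

\begin{corollary}\label{cor:gross}
In this variant, for every DAG and all rates, a polynomial-time algorithm certifies cost zero at speed $10$ whenever $F^*=0$. It certifies the factor $1+8/(\sigma-10)$ at every integer speed $\sigma>10$.
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{thm:round} with $\theta=1$ and $\lambda=8/(\sigma-2)$, and then Lemma~\ref{lem:plan}.
\end{IEEEproof}

We return to Definition~\ref{def:speed} and allow the rates to change from one action to the next. The changes may depend on time, on health or on chance, and need not be observed.

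\begin{corollary}\label{cor:robust}
Suppose that $\dec^j\le K\inc^j$ for all $j$. Let the true repair and deterioration rates of node $j$ always lie in $[\inc^j/\gamma,\inc^j]$ and $[\dec^j,\gamma\dec^j]$, where $K$ and $\gamma$ are positive integers. Put $\theta=\gamma(K+1)$, and let $\sigma>8\theta+2$ be an integer. Then a polynomial-time computable policy at speed $\gamma\sigma$ has cost at most
\[
\left(1+\frac{6\theta+2}{\sigma-8\theta-2}\right)F^*
\]
under every realization of the rates. Every unit-speed sequence has cost at least $F^*$ under every realization.
\end{corollary}

\begin{IEEEproof}
Apply the same actions to two systems with the same initial state. Suppose that every gain in the first is at least, and every loss at most, the corresponding one in the second. By induction on \eqref{eq:dyn}, the health values in the first are always at least those in the second. So a sequence that respects the precedence constraints in the second system does so in the first, and repairs each node no later. This proves the last assertion.

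Let $I'$ have rates $\inc^j/\gamma$ and $\dec^j/\sigma$. Apply Theorem~\ref{thm:round} with $\lambda=(6\theta+2)/(\sigma-2\theta)$. Simulate the due-date policy in $I'$ and apply its actions to the true system at speed $\gamma\sigma$. By Lemma~\ref{lem:plan} and the comparison above, each $j\in\Z$ is repaired by time $c_j/(\gamma\sigma)\le c_j/\sigma$. The cost is therefore at most $\Phi\le F^*/(1-\lambda)$.
\end{IEEEproof}

\section{Limits on Efficiently Computable Policies}
Throughout this section, speed is as in Definition~\ref{def:speed} and the cost is the counting cost. The proofs are in the appendix.

\subsection{Sharpness of the trade-off}
\begin{theorem}\label{thm:lower}
Fix positive integers $K$ and $\sigma$, and a number $\rho\ge1$ such that
\[
\text{(a)}\ \ \rho<1+\frac1\sigma\qquad\text{or}\qquad\text{(b)}\ \ \rho\le1+\frac{K}{K+2\sigma}.
\]
Given a number $z$ and an instance with $\dec^j\le K\inc^j$ for all $j$, it is NP-hard to distinguish the case $F^*\le z$ from the case in which every sequence at speed $\sigma$ has cost greater than $\rho z$. This holds even when $T=\infty$ and the DAG has two levels.
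\end{theorem}

Case (a) uses a theorem of \cite{GL}, and case (b) uses the Vertex Cover theorem of \cite{OAI}. Both are stated in the appendix.

An algorithm that certifies the factor $\rho$ would distinguish the two cases by comparing $\Phi$ with $\rho z$. For $\sigma\ge32K$ we have $6K+8\le14K$, $\sigma-8K-8\ge\sigma/2$ and $K+2\sigma\le3\sigma$. Hence, unless $\mathrm{P}=\mathrm{NP}$, Theorems~\ref{thm:main} and~\ref{thm:lower} place the best certifiable factor in the interval
\[
\left[1+\frac{K}{3\sigma},\ 1+\frac{28K}{\sigma}\right].
\]

\subsection{Necessity of the assumptions}
Let $J^*=N-F^*$ be the optimal reward at unit speed. A policy with factor $\rho$ repairs at least $J^*-(\rho-1)(N-J^*)$ nodes. At a large constant speed, this is close to $J^*$ when $J^*$ is a constant fraction of $N$. The next result shows that no constant fraction of $J^*$ can be certified in general.

\begin{theorem}\label{thm:reward}
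Fix a positive integer $\sigma$ and $\epsilon\in(0,1)$. Given a number $z$ and an instance with $\dec^j\le\inc^j$ for all $j$, it is NP-hard to distinguish the case $J^*\ge z$ from the case in which every sequence at speed $\sigma$ repairs fewer than $z/N^{1-\epsilon}$ nodes. This holds even when $T=\infty$ and the DAG has two levels.
\end{theorem}

Certifying a finite factor requires returning $\Phi=0$ whenever $F^*=0$. The next two results therefore show that Theorem~\ref{thm:main} needs both the extra speed and a bound on the ratio of the rates.

\begin{proposition}\label{prop:unit}
With a finite time constraint, it is NP-hard to decide whether $F^*=0$, even when the rates are homogeneous and $\inc>(N-1)\dec$.
\end{proposition}

\begin{proposition}\label{prop:slow}
Fix a positive integer $\sigma$. If the ratios $\dec^j/\inc^j$ are unrestricted, then it is NP-hard to distinguish the case $F^*=0$ from the case in which no sequence at speed $\sigma$ repairs all the nodes. This holds even when $T=\infty$ and $\E=\emptyset$.
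\end{proposition}

\section{Conclusions}
When the ratio of deterioration to repair is bounded, a constant increase in speed allows near-optimal recovery over every DAG, measured by losses against the unit-speed optimum. The excess loss is of order $K/\sigma$, and for $\sigma\ge32K$ no polynomial-time algorithm can certify a smaller order unless $\mathrm{P}=\mathrm{NP}$. We have not determined the constants. For $K=1$, the least integer speed at which every recoverable system can be efficiently recovered within its time constraint lies between $2$ and $16$, unless $\mathrm{P}=\mathrm{NP}$. It is also open whether a constant number of unit-speed entities, working on distinct nodes, can replace the faster entity.

\section{Appendix}
\subsection{Encoding a hypergraph}
Theorems~\ref{thm:lower} and~\ref{thm:reward} use one construction. It gives each hyperedge its own time scale, so that each hyperedge imposes a separate limit on the entity. As in the reduction of \cite{GSU}, the rates can be exponentially small but have polynomial length.

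\begin{lemma}\label{lem:gadget}
Fix positive integers $g,K,\sigma,r$ with $\min(g,K)=1$ and $r\ge1+\sigma g/K$. Consider an $r$-uniform hypergraph with vertex set $U$ and hyperedges $E_1,\ldots,E_M$, and a list of subsets of $U$ called \emph{requests}. One can construct in polynomial time an instance with $\dec^j\le K\inc^j$ for all $j$ and a two-level DAG. It has $rM$ \emph{guard nodes} and one \emph{request node} for each request, and the following hold when $T=\infty$.
\begin{enumerate}
\item If $X\subseteq U$ has $|X\cap E_i|\le g$ for all $i$, then a unit-speed sequence repairs the nodes of all the requests contained in $X$.
\item For every sequence at speed $\sigma$, the union of the requests whose nodes are repaired contains no hyperedge.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $B_1=g$, $B_{i+1}=B_i+gK(r+1)B_i$ and $\delta_i=1/((r+1)B_i)$. For each $i$ and each $w\in E_i$, create a guard $(i,w)$ with
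\[
v_0=B_i\delta_i=\frac1{r+1},\qquad\inc=\frac{g\delta_i}{K},\qquad\dec=\delta_i .
\]
Let $B$ be $B_{M+1}$ plus the number of requests. The node of a request $A$ has $v_0=1/2$, $\inc=3/4$ and $\dec=1/(4B)$. Its in-neighbors are all the guards $(i,w)$ with $w\in A$.

For the first claim, we repair the guards $(i,w)$ with $w\in X$ in stages $i=1,\ldots,M$. Suppose that stage $i$ starts by time $B_i-g$, which holds for $i=1$. Its guards then have health at least $g\delta_i$. Work in rounds, where a round gives one action to each unrepaired guard of the stage. A guard is unattended for at most $g-1$ actions of a round, so it survives the round. Unless it is repaired, it gains at least
\[
g\delta_i/K-(g-1)\delta_i=\delta_i/K
\]
over the round, where the equality uses $\min(g,K)=1$. The stage thus ends within $K/\delta_i$ rounds, which is at most $B_{i+1}-B_i$ actions. So the next stage starts by time $B_{i+1}-g$. Every request node has health at least $1/4$ up to time $B$. After the last stage, one action each therefore repairs the nodes of the requests contained in $X$.

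For the second claim, it suffices to show that the $r$ guards of a hyperedge $E_i$ cannot all be repaired at speed $\sigma$. Suppose that they are, so that none of them fails. Up to and including the action that first repairs one of them, each action changes their total health by at most
\[
g\delta_i/K-(r-1)\delta_i/\sigma\le0 .
\]
The total starts at $r/(r+1)<1$, so none of them can reach health $1$. This is a contradiction.
\end{IEEEproof}

We use the following known results. The \emph{density} of a set of vertices is its size divided by the number of vertices.

\begin{fact}[Guruswami and Lee \cite{GL}]\label{f:GL}
Fix integers $Q,k\ge2$ and $\epsilon>0$. For a $Qk$-uniform hypergraph, it is NP-hard to distinguish the following cases. In the first, the vertices have a $k$-coloring in which every hyperedge contains each color at least $Q-1$ times. In the second, every set of density at least $\epsilon$ contains a hyperedge.
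\end{fact}

\begin{fact}[OpenAI \cite{OAI}]\label{f:VC}
Fix $\delta\in(0,1/4)$. It is NP-hard to distinguish graphs with an independent set of density at least $1/2-\delta$ from graphs in which every independent set has density less than $\delta$.
\end{fact}

Khot and Regev \cite{KR} had earlier obtained this gap under the Unique Games Conjecture.

\begin{fact}[Zuckerman \cite{Zuc}]\label{f:Z}
Fix $\delta\in(0,1/2)$. It is NP-hard to distinguish $m$-vertex graphs with an independent set of size at least $m^{1-\delta}$ from those in which every independent set has size at most $m^\delta$.
\end{fact}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{IEEEproof}
Let the parameters satisfy the hypotheses of Lemma~\ref{lem:gadget}. Suppose that it is NP-hard to distinguish the following cases for an $r$-uniform hypergraph with $m$ vertices and $M$ hyperedges.
\begin{itemize}
\item[(i)] Some set of density at least $\mu$ meets each hyperedge in at most $g$ vertices.
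\item[(ii)] Every set of density greater than $\epsilon$ contains a hyperedge.
\end{itemize}
Apply the lemma with $W=1+\lceil rM/\epsilon\rceil$ copies of each singleton as the requests, and let $z=(1-\mu+\epsilon)mW$. In case (i), $F^*\le(1-\mu)mW+rM\le z$. In case (ii), every sequence at speed $\sigma$ has cost at least $(1-\epsilon)mW$. So the conclusion holds whenever
\begin{equation}\label{eq:gap}
\rho<\frac{1-\epsilon}{1-\mu+\epsilon}.
\end{equation}

\emph{Case (a).} It suffices to take $K=1$. Use Fact~\ref{f:GL} with $k=\sigma+1$ and $Q=\sigma^2+1$. Let $r=Qk$ and $g=Q+k-1=\sigma^2+\sigma+1$, so that $r=1+\sigma g$. If the coloring exists, then its largest class has density at least $\mu=1/k$ and meets each hyperedge in at most $Qk-(k-1)(Q-1)=g$ vertices. As $\epsilon\to0$, the right side of \eqref{eq:gap} tends to $k/(k-1)=1+1/\sigma$.

\emph{Case (b).} Let $g=1$, and let $r=2^t$ be the least power of two with $r\ge1+\sigma/K$. Given a graph from Fact~\ref{f:VC}, form its $t$-th lexicographic power. Its vertices are the $t$-tuples of vertices, and two tuples are adjacent if their entries are adjacent at the first position where they differ. Take the $r$-cliques of this power as the hyperedges. An independent set of density at least $1/2-\delta$ gives an independent set of density at least $\mu=(1/2-\delta)^t$ in the power. That set meets each hyperedge at most once.

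Suppose instead that every independent set has density less than $\delta$. We show by induction on $s$ that a set $A$ of $s$-tuples with density greater than $s\delta$ contains a clique of size $2^s$. This is immediate for $s=0$. For $s\ge1$, let $A_w$ be the set of $(s-1)$-tuples that follow the first entry $w$ in $A$. Call $w$ \emph{heavy} if $A_w$ has density greater than $(s-1)\delta$. The density of $A$ is at most $(s-1)\delta$ plus the density of the heavy vertices. So the heavy vertices have density greater than $\delta$, and two of them, $w$ and $w'$, are adjacent. By induction, $A_w$ and $A_{w'}$ contain cliques of size $2^{s-1}$. Prefixing these by $w$ and $w'$ gives a clique of size $2^s$ in $A$.

Thus (ii) holds with $\epsilon=t\delta$. As $\delta\to0$, the right side of \eqref{eq:gap} tends to $1+1/(r-1)$. This exceeds $1+K/(K+2\sigma)$ because $r<2(1+\sigma/K)$.
\end{IEEEproof}

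\subsection{Proof of Theorem~\ref{thm:reward}}
The use of clique constraints together with Ramsey's theorem follows the hardness proof for packing programs in \cite{CK}.

\begin{IEEEproof}
Let $g=K=1$, $r=\sigma+1$, $k=\lceil(r+1)/\epsilon\rceil$ and $\delta=1/(2k)$. Take an $m$-vertex graph from Fact~\ref{f:Z}, where we may assume that $m$ is large. Apply Lemma~\ref{lem:gadget} with the $r$-cliques as hyperedges. For each $k$-tuple of vertices, include the set of its entries as a request. Then $N\le m^k+rm^r\le2m^k$. Let $z=\lceil m^{k-1/2}\rceil$.

An independent set of size at least $m^{1-\delta}$ contains at least $z$ requests, so in that case $J^*\ge z$.

Suppose that the largest independent set has size $b\le m^\delta$. By the Erd\H{o}s--Szekeres bound on Ramsey numbers, a set without an $r$-clique has fewer than
\[
\binom{b+r-1}{r-1}\le(b+1)^{r-1}\le m^{2\delta r}
\]
vertices. It therefore contains at most $m^{2\delta rk}=m^r$ requests. Including the guards, at most $(r+1)m^r$ nodes are repaired at speed $\sigma$. On the other hand, $N^{1-\epsilon}\le2m^{k-r-1}$, so $z/N^{1-\epsilon}\ge m^{r+1/2}/2>(r+1)m^r$.
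\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:unit}}
Like the hardness proof in \cite{GSU}, this proof adapts the reduction from Clique in \cite{GJ76}.

\begin{IEEEproof}
Consider a graph with $s$ vertices and $q$ edges, and a clique size $p$. Let $P=\binom p2$. We may assume that $2\le p\le s$ and $P\le q$. Put
\[
N=s+q,\qquad H=s+2q-P,\qquad\tau=p+P,\qquad\delta=\frac1{4NH},\qquad T=H-1 .
\]
Create a node of health $3/4$ for each vertex. For each edge, create a node of health $(1+\delta\tau)/2$ whose in-neighbors are its two endpoints. All the nodes have $\inc=(1-\delta)/2$ and $\dec=\delta/2$, so $\inc>(N-1)\dec$ and no node fails by time $H$. For $t\le H$, a vertex node has $R_j(t)=1$. An edge node has $R_j(t)=\lceil1+\delta(t-\tau)\rceil$, which is $1$ for $t\le\tau$ and $2$ for $\tau<t\le H$.

If there is a $p$-clique, repair its vertices and then its edges in the first $\tau$ actions. Then repair the remaining vertices with one action each and the remaining edges with two. This takes $H$ actions in total.

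Conversely, suppose that all the nodes are repaired by time $H$, and that $P'$ edge nodes are repaired by time $\tau$. By \eqref{eq:nec}, $s+2q-P'\le H$, so $P'\ge P$. The endpoints of these edges are also repaired by time $\tau$, so there are at most $\tau-P'\le p$ of them. At least $\binom p2$ edges on at most $p$ vertices form a $p$-clique.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:slow}}
\begin{IEEEproof}
We reduce from non-preemptive sequencing on one machine with release times and deadlines, which is strongly NP-complete \cite{GJ79}. There are $n\ge2$ jobs with integer release times $r_j\ge0$, lengths $\ell_j\ge1$ and latest start times $s_j\ge r_j$, all polynomially bounded. Let $A=3^n$ and $Q=(A+1)\sigma^n$. For each job, create a node with
\[
\dec^j=\frac1{Q^{r_j}+AQ^{s_j}},\qquad v_0^j=AQ^{s_j}\dec^j,\qquad\inc^j=\frac{\dec^j}{Q^{\ell_j}} .
\]
Suppose that $j$ is first targeted after $\tau$ actions at speed $\sigma'\in\{1,\sigma\}$. It is still alive exactly when $\tau/\sigma'<AQ^{s_j}$, and it then takes $\lceil(Q^{r_j}+\tau/\sigma')Q^{\ell_j}\rceil$ consecutive actions to repair.

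Suppose that the jobs have a feasible schedule. Number them in the order of their start times $b_1<\cdots<b_n$. Repair the nodes in this order at unit speed, and let $\tau_j$ be the time at which node $j$ is started. We show by induction that $\tau_j\le3^{j-1}Q^{b_j}$, which implies that $j$ is alive at $\tau_j$. We have $\tau_1=0$ and
\[
\tau_{j+1}=\tau_j+(Q^{r_j}+\tau_j)Q^{\ell_j}\le3^jQ^{b_j+\ell_j}\le3^jQ^{b_{j+1}} .
\]
Thus $F^*=0$.

Conversely, suppose that all the nodes can be repaired at speed $\sigma$. Theorem~1 of \cite{GSU} states that, when each deterioration rate is at least the corresponding repair rate, some optimal sequence never leaves a node before repairing it. This applies to $I^\sigma$, since $\dec^j/\sigma\ge\inc^j$. Number the nodes in the order of such a sequence. Let $\tau_j$ be the number of actions before $j$ is started, and put $w_j=Q^{r_j}+\tau_j/\sigma$. Then
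\[
w_j<(A+1)Q^{s_j},\qquad w_{j+1}\ge\max\left(Q^{r_{j+1}},\ w_jQ^{\ell_j}/\sigma\right).
\]
Define $b_1=r_1$ and $b_{j+1}=\max(r_{j+1},b_j+\ell_j)$. By induction, $w_j\ge\sigma^{1-j}Q^{b_j}$. Hence $Q^{b_j}<Q^{s_j+1}$, that is, $b_j\le s_j$. The start times $b_j$ therefore form a feasible schedule.
\end{IEEEproof}

\end{document}
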